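\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,framed,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{mydef}{Def.}
\newtheorem{myex}{Example}
\newtheorem{myprob}{Problem}
\newtheorem{mythm}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{mylemma}{Lemma}
\newtheorem{myremark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\newtag}{\mathrm{new}}
\newcommand{\own}{\mathrm{own}}

\begin{document}
\begin{frontmatter}

\title{A note on the complexity of solving Simon's structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simon's causal ordering splits a system of equations into blocks, under the assumption that its square subsystems are uniquely solvable. We study what it costs to solve the blocks. Consider smooth real systems whose Jacobian minors, unless structurally zero, lie everywhere between $2^{-L}$ and $2^L$ in absolute value. For a fixed structure whose largest block has $b$ equations and is dense, we show that $\Theta(L^b)$ evaluations are necessary and sufficient to find the solution to $L$ bits. Nested bisection is therefore optimal there. The lower bound holds against randomized algorithms that see all derivatives. On a single dense block it holds even if every minor is positive, and it is exponential in $b$ for some $L$ polynomial in $b$. For real equations given by polynomial-time programs we prove PromiseUEOPL-hardness. Finally, we consider structural equations given by tables over a finite domain that is part of the input, with every subset of the equations promised to be uniquely solvable for its own variables. Finding their solution is PromiseUEOPL-complete, even with at most three direct causes per variable.
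\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
\noindent
Simon proposed causal ordering as a way to read, from the pattern of a system of equations, the order in which its variables are determined \cite{simon}. Take three equations $f_1(x_1,x_2)$, $f_2(x_1,x_2)$ and $f_3(x_2,x_3)$. The first two form a block that determines $x_1$ and $x_2$ jointly, and the third then determines $x_3$. This reading rests on an assumption in Simon's definition of a structure: any $k$ equations determine $k$ of their variables uniquely once the others are fixed.

Gon\c{c}alves and Porto \cite{gp} study the cost of computing the ordering, with a view to tracking how uncertain inputs affect the outputs of very large models. The blocks and their order can be read from a bipartite matching \cite{dm,nayak,gp}, and recent work on flows reports near-linear expected time for that step \cite{flow}. But to learn the \emph{value} of an output, one must still solve each block that precedes it, and the ordering says nothing about the inside of a block.

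It is natural to hope that Simon's assumption makes this remaining step easy. The assumption is much stronger than uniqueness of the overall solution. It excludes spurious solutions of every subsystem under every intervention, and versions of it underlie current theories of causation with feedback \cite{halpern,bongers,blom,mooij}. It also yields an algorithm, namely one binary search per variable, nested. The cost of that algorithm is exponential in the size of the block. The question is whether one can do better.

In this note we state the Structure Solving Problem, or SSP (\S\ref{sec:problem}). Our first contribution (\S\ref{sec:nba}) is an unconditional proof that nested bisection is optimal on dense blocks, up to a factor that depends only on the structure. Here the equations are black boxes, and one parameter bounds both the accuracy and the conditioning. Our second contribution (\S\ref{sec:explicit}) concerns equations given explicitly. Over the reals SSP is hard for the class PromiseUEOPL. Its analogue for structural equations over finite domains of unrestricted size is complete for that class, even when the equations are sparse and given by tables.

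\subsection{Informal Preliminaries}
\noindent
Think of a market with a supply equation and a demand equation. To find the equilibrium we may guess a price, solve the supply equation for the quantity by binary search, and use the demand equation to see whether the price was too high. With $L$ bits per variable this takes about $L^2$ evaluations, and with $b$ coupled equations about $L^b$.

To force this cost, we let the $k$-th equation disclose information only at points where the first $k-1$ equations are almost satisfied. Such a system is uniquely solvable in one particular order, whereas Simon asks for unique solvability in every order. Closing that gap is the main difficulty. Over the reals we close it by a fixed linear change of variables and of equations, after which \emph{any} $k$ equations in \emph{any} $k$ variables behave like the first $k$ original ones. Over a finite domain we let the values carry tags, from which the free variables of a subsystem can tell which part of the computation falls to them.

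\subsection{Related Work}\label{subsec:related}
\noindent
\textbf{Real equations}. Gale and Nikaido \cite{gn} proved that a map on a box is injective if all principal minors of its Jacobian are positive. Such maps are P-functions \cite{mr}, a standard class in equilibrium theory and complementarity. Bisection is optimal for one equation \cite{sikorski}. Exponential query bounds are known for Brouwer fixed points \cite{hpv} and continuous local search \cite{hy}, but those problems do not require subsystems to be uniquely solvable.

Nested binary search also applies to monotone (Tarski) maps and to contractions in the maximum norm. For monotone maps it is optimal in two dimensions \cite{epry} but not in three \cite{fps}. For contractions, polynomially many queries suffice \cite{cly}. We show that no such improvement exists for dense Simon structures, and hence none for P-functions. We know of no earlier superpolynomial lower bound for either class. Our use of widely separated scales along a chain of nonzero minors follows an idea of Fisher and Fuller \cite{ff}.

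\textbf{Finite domains}. Structural equations with uniquely solvable subsystems were studied by Halpern \cite{halpern}, and correspond to the simple models of \cite{bongers}. Over a two-element domain they are the unique sink orientations of cubes \cite{sw}. Fearnley, Gordon, Mehta and Savani \cite{fgms} introduced UEOPL and its promise version, and placed these orientations in the class. Their complete problem, One-Permutation Discrete Contraction, is given by circuits and asks for uniqueness along a single order of the coordinates. Ours is given by tables and asks for uniqueness on all subsets, at the price of a larger domain.

Our reductions use Bennett's recursive checkpoints \cite{bennett}, as do \cite{bpr,hy,fgms}. The tags are in the spirit of bounded time-stamps \cite{il}, and the membership proof is a downward self-reduction as in \cite{hmr}.

\section{The Structure Solving Problem}\label{sec:problem}
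\noindent
We write $Vars(f)$ for the set of variables that appear in an equation $f$, and $DF$ for the Jacobian of a map $F$. Logarithms are binary and $\|\cdot\|$ is the maximum norm.

\begin{mydef}\label{def:structure}
Let $\mathcal S(\mathcal E,\mathcal V)$ consist of $n$ equations, $n$ variables and the sets $Vars(f)$. A pair $I\subseteq\mathcal E$, $J\subseteq\mathcal V$ is \textbf{matched} if some bijection $I\to J$ sends each equation to a variable that appears in it. We call $\mathcal S$ a \textbf{complete structure} if $(\mathcal E,\mathcal V)$ is matched, and a witnessing bijection $\varphi$ a \textbf{total causal mapping}.
\end{mydef}

The causal graph has an arc from each variable in $Vars(f)\setminus\{\varphi(f)\}$ to $\varphi(f)$. Its strong components, with their equations, are the \emph{blocks}. They do not depend on $\varphi$, and they are the minimal substructures that Simon's procedure removes one after another \cite{dm,nayak,blom}. Listed in causal order, each block mentions only its own variables and those of earlier blocks. A block is \emph{dense} if each of its variables appears in each of its equations.

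We read Simon's assumption as follows: for every matched pair $(I,J)$ and all values of the variables outside $J$, the equations in $I$ have exactly one solution in the variables $J$. Def.~\ref{def:regular} gives a quantitative sufficient condition.

\begin{mydef}\label{def:regular}
Let $F=(f_1,\dots,f_n):\R^n\to\R^n$ be smooth, with each $f_i$ depending only on $Vars(f_i)$. The system $F(x)=0$ is \textbf{$L$-regular} over $\mathcal S$ if $\|F(0)\|\le 2^L$ and
\[
2^{-L}\le |\det DF(x)_{I,J}|\le 2^L
\]
for every $x\in\R^n$ and every matched pair $(I,J)$. It is \textbf{totally positive} if every minor of $DF(x)$ is positive at every $x$.
\end{mydef}

Minors of unmatched pairs vanish identically, so a totally positive system consists of one dense block.

\begin{myex}
Let $f_1=2x_1+x_2+\frac14\sin x_1-1$, $f_2=x_1+2x_2+\frac14\sin x_2-1$ and $f_3=x_3-x_2$. This system is $3$-regular over the structure of \S\ref{sec:intro}. Its first block is dense and totally positive.
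\end{myex}

\begin{myprop}\label{prop:simon}
An $L$-regular system satisfies Simon's assumption. Moreover, with $K=n4^L$, the map $F$ is $K$-Lipschitz, and
\begin{equation}\label{eq:inverse}
\|x-x'\|\le K\,\|F_I(x)-F_I(x')\|
\end{equation}
whenever $(I,J)$ is matched and $x,x'$ agree outside $J$.
\end{myprop}
\begin{proof}
The entries of $DF$ are bounded by $2^L$. By Cramer's rule, those of $(DF_{I,J})^{-1}$ are bounded by $4^L$. Hadamard's theorem \cite[5.3.10]{or} states that a $C^1$ map $\R^k\to\R^k$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism onto $\R^k$. Apply it to $x_J\mapsto F_I(x)$, and apply the mean value inequality to the inverse map.
\end{proof}

\begin{myprob}\label{prob:ssp}
\emph{(SSP)}. Given a complete structure $\mathcal S$, an integer $L$ and an $L$-regular system over $\mathcal S$, find a point within distance $2^{-L}$ of its solution.
\end{myprob}

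The parameter $L$ measures conditioning as well as accuracy, both in bits. For linear equations with rational coefficients, Gaussian elimination solves SSP in polynomial time.

\section{Nested Bisection and its Complexity}\label{sec:nba}
\noindent
In this section the equations are black boxes. A \emph{query} is a point $x\in\R^n$. The upper bound uses only the value $F(x)$. For the lower bound we allow a query to return $F(x)$ and all derivatives of $F$ at $x$, exactly, and computation between queries is free.

\subsection{The Nested Bisection Algorithm}
\noindent
Algorithm~\ref{alg:nba} treats the blocks in causal order. Within a block of size $b'$ it numbers the equations $f_1,\dots,f_{b'}$ and puts $x_i=\varphi(f_i)$.

\begin{algorithm}[h]\small
\caption{Nested bisection along the causal ordering.}\label{alg:nba}
\begin{algorithmic}[1]
\Procedure{NBA}{$\mathcal S,F,L$}
\State $x\gets0$
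\ForAll{blocks, in causal order}
\State \Call{Bisect}{$b',\,2^{-L}/K$} \Comment{$b'$ is the size of the block}
\EndFor
\State \Return $x$
\EndProcedure
\Procedure{Bisect}{$k,\eta$} \Comment{achieves $|f_1|,\dots,|f_k|\le\eta$}
\If{$k=0$} \Return \EndIf
\State $R\gets 2K^2\max\{1,\text{ absolute values of all variables except }x_1,\dots,x_k\}$
\State $lo\gets-R$, $hi\gets R$, $x_k\gets lo$
\Loop
\State \Call{Bisect}{$k-1,\,\eta/(4K^2)$}
\If{$|f_k(x)|\le\eta$} \Return \EndIf
\If{$f_k(x)$ has the same sign as in the first pass} $lo\gets x_k$
\Else\ $hi\gets x_k$ \EndIf
\State $x_k\gets(lo+hi)/2$
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{myprop}\label{prop:upper}
If the largest block has size $b$ and $L\ge\log(2n)$, then NBA solves SSP with at most $n\,(CbL)^b$ queries, where $C$ is an absolute constant.
\end{myprop}
\begin{proof}
Once the first $k-1$ equations are solved, $f_k$ is a strictly monotone function of $x_k$. The error analysis is in \ref{app:upper}.
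\end{proof}

\subsection{Optimality of Nested Bisection}
\noindent
Within a block, NBA uses only the leading principal minors. We now show that a guarantee on all the other minors can be obtained by a linear transformation that does not depend on the equations.

\begin{mydef}\label{def:nested}
Let $M\ge(4n)^n$ be an integer. A smooth map $G:\R^n\to\R^n$ is \textbf{$M$-nested} if $\|G(0)\|\le M$ and, at every point, the entries of $DG$ are at most $M$ in absolute value and its leading principal minors are at least $1$.
\end{mydef}

\begin{mylemma}\label{lem:mix}
Let $\lambda=M^{8n}$, and let $Q$ be the $n\times n$ matrix with $Q_{ij}=i^{\,j-1}\lambda^{n-j}$. For every $M$-nested map $G$ and every $L\ge8n^3\log M$, the system
\[
F(x)=Q\,G(Q^{T}x)
\]
is totally positive and $L$-regular. The map $G$ has a unique zero $z^*$, and any answer $x$ to SSP for $F$ satisfies $\|Q^Tx-z^*\|\le M^{-7}$.
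\end{mylemma}
\begin{proof}
Let $W_{ij}=i^{\,j-1}$ and $[k]=\{1,\dots,k\}$, and put $d_A=\prod_{a\in A}\lambda^{n-a}$ for $A\subseteq[n]$. For $|I|=|J|=k$, the Cauchy--Binet formula gives
\[
\det DF_{I,J}=\sum_{|A|=|B|=k} d_A\,d_B\,\det W_{I,A}\;\det DG_{A,B}\;\det W_{J,B}.
\]
The Vandermonde determinants $\det W_{I,[k]}$ and $\det W_{J,[k]}$ are positive integers. So the term with $A=B=[k]$ is at least $d_{[k]}^2$.

Every minor of $W$ or $DG$ is at most $n!\,M^n\le M^{2n}$ in absolute value, and $d_A\le d_{[k]}/\lambda$ for $A\ne[k]$. The other terms therefore add up to at most $4^nM^{6n}d_{[k]}^2/\lambda\le d_{[k]}^2/2$ in absolute value. Since $1\le d_{[k]}^2\le\lambda^{n(n-1)}$, we obtain
\[
\tfrac12\le\det DF_{I,J}\le\lambda^{n^2}\le2^L .
\]
The operator norms of $Q$ and $Q^T$ are at most $M\lambda^{n-1}$, so $\|F(0)\|\le\lambda^n\le2^L$. By Proposition~\ref{prop:simon}, $F$ has a unique zero $x^*$. As $Q$ is invertible, $z^*=Q^Tx^*$ is the unique zero of $G$. Finally, $\|Q^T(x-x^*)\|\le M\lambda^{n-1}2^{-L}\le M/\lambda\le M^{-7}$.
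\end{proof}

Nested maps are easy to build, because each component may depend freely on the \emph{values} of the preceding ones.

\begin{mylemma}\label{lem:gate}
Define $G$ recursively by $G_k=g_k(G_1,\dots,G_{k-1},z_k,\dots,z_n)$, where $g_k$ is smooth and $\partial g_k/\partial z_k\ge1$. Then all leading principal minors of $DG$ are at least $1$. If $|\partial g_k/\partial z_j|\le u$ and $|\partial g_k/\partial G_j|\le a$ for all $j,k$, then the entries of $DG$ are bounded by $u(1+a)^{n-1}$.
\end{mylemma}
\begin{proof}
The chain rule gives $DG=\Lambda\,DG+U$, where $\Lambda$ is strictly lower triangular and $U$ is upper triangular with diagonal entries at least $1$. So $DG=(\mathrm{Id}-\Lambda)^{-1}U$ has the same leading principal minors as $U$. The bound $u(1+a)^{k-1}$ on row $k$ follows by induction.
\end{proof}

We can now state the main result.

\begin{mythm}\label{thm:lower}
Let $n\ge1$ and $L\ge256n^6$, and let $\mathcal S$ be a dense block of size $n$. For every randomized algorithm that makes fewer than
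\[
\left\lfloor \frac{L}{256\,n^4}\right\rfloor^{n}
\]
queries, there is a totally positive $L$-regular system over $\mathcal S$ on which the algorithm solves SSP with probability less than $1/5$.
\end{mythm}
\begin{proof}
Using Lemma~\ref{lem:gate}, we build a nested map whose $k$-th component compares $z_k$ with a random function of $z_{k+1},\dots,z_n$, but only where the earlier components are almost zero. The number of informative queries then falls by a factor of $\lfloor L/(256n^4)\rfloor$ at each level. Lemma~\ref{lem:mix} transfers the bound to SSP. See \ref{app:lower}.
\end{proof}

In particular, $L=256n^6$ already forces $n^{2n}$ queries. For a larger structure whose largest block is dense, the exponent can be read from the causal ordering.

\begin{mycor}\label{cor:blocks}
Fix a complete structure $\mathcal S$ whose largest blocks have size $b$, and suppose that one of them is dense. As $L\to\infty$, the deterministic and the bounded-error randomized query complexities of SSP over $\mathcal S$ are both $\Theta(L^b)$.
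\end{mycor}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound we place a hard system in the dense block and give all other appearances suitable linear coefficients. See \ref{app:blocks}.
\end{proof}

\begin{myremark}
By (\ref{eq:inverse}), the zero of a system $F$ in Theorem~\ref{thm:lower} has norm at most $K2^L$. After a fixed translation it therefore lies in the positive orthant. Since $F$ is a P-function \cite{gn,mr}, this zero is then the only solution of
\[
x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .
\]
So the same query bound holds for nonlinear complementarity problems with smooth P-functions.
\end{myremark}

\section{Hardness of Explicit Systems}\label{sec:explicit}
\noindent
We turn to equations whose description is available to the algorithm. The reference problem is Sink of Verifiable Line \cite{bpr}.

\begin{framed}
\noindent
(SVL). We are given circuits $\Succ$ and $\Ver$, a string $v_0\in\{\pm1\}^d$, and $k$ in unary. Put $v_{i+1}=\Succ(v_i)$. It is promised that, for $0\le i<2^k$, $\Ver(v,i)$ accepts if and only if $v=v_i$. Find $v_{2^k-1}$.
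\end{framed}

The class PromiseUEOPL \cite{fgms} consists of the promise search problems that reduce in polynomial time to the following one: find the end of a path that is given by its source, successor and predecessor circuits and an increasing potential, and is promised to be the only path in its graph. SVL is complete for this class. Such a path becomes an SVL instance when $v_i$ records $i$ and the last vertex of potential at most $i$. The converse reduction is by reversible pebbling \cite{bpr,hy,fgms}. SVL has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist \cite{bpr}.

\subsection{Real Equations}
\noindent
Here $L$ is given in unary and $F$ by an \emph{evaluator}. This is a program that, for rational $x$ and an integer $p$, returns $F(x)$ to within $2^{-p}$ in time polynomial in $p$, the length of $x$ and its own length.

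\begin{mythm}\label{thm:real}
SSP for systems given by evaluators is PromiseUEOPL-hard, even when the systems are totally positive.
\end{mythm}
\begin{proof}
We build a nested map whose variables hold checkpoints on the line. An equation refers to a checkpoint only at points from which that checkpoint can be computed efficiently. Then we apply Lemma~\ref{lem:mix}. See \ref{app:real}.
\end{proof}

\subsection{Finite Domains}
\noindent
Over a finite domain we take the total causal mapping as given, and write each equation as $x_i=f_i(x)$ with $f_i$ independent of $x_i$. The arguments of $f_i$ are the \emph{direct causes} of $x_i$. We use the form of Simon's assumption that is customary for such equations \cite{halpern,bongers}. It is weaker than the form in \S\ref{sec:problem}, since it concerns only the pairs $(I,\varphi(I))$.

\begin{mydef}\label{def:simple}
A system $x_i=f_i(x)$, $1\le i\le N$, is \textbf{simple} if, for every set $Y$ of variables and all values of the variables outside $Y$, the equations of the variables in $Y$ have exactly one solution.
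\end{mydef}

\begin{framed}
\noindent
(Finite SSP). Given a finite domain and the tables of a system over it that is promised to be simple, find the solution.
\end{framed}

Lemma~\ref{lem:tags} below takes the place of Lemma~\ref{lem:mix}. Let the domain be $\Z_N^2\times B$, where $B$ is any finite nonempty set. We call the two parts of a value its \emph{tag} and its \emph{payload}. A \emph{context} $c$ is a partial assignment that leaves at least one of the $N$ variables free. We write $|c|$ for the number of variables it assigns, and $c'\subseteq c$ if $c$ extends $c'$.

The set $T$ of distinct tags in a context $c$ has fewer than $N$ elements. Let $\alpha$ be the least residue that is not the first component of a tag in $T$, and define
\[
\newtag(c)=\Big(\alpha,\ \alpha-\sum_{(\alpha',\beta')\in T}\beta'\Big).
\]
This tag is not in $T$. It can be recognized within $T\cup\{\newtag(c)\}$, because the second components of that set add up to $\alpha$.

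A context $c'$ is the \emph{parent} of a partial or full assignment $c\supsetneq c'$ if all variables assigned by $c$ but not by $c'$ have the tag $\newtag(c')$. By the preceding observation, an assignment has at most one parent, and the parent can be found in polynomial time.

Suppose now that every context $c$ has a \emph{candidate} $X(c)$. This is a full assignment extending $c$ in which all free variables of $c$ get the tag $\newtag(c)$. Their payloads are arbitrary.

\begin{mydef}\label{def:active}
By induction on $|c|$, a context $c$ is \textbf{active} unless it has an active parent $c'$ with $c\subseteq X(c')$. Its \textbf{owner} $\own(c)$ is $c$ if $c$ is active, and its parent otherwise.
\end{mydef}

\begin{mylemma}\label{lem:tags}
Let $x_{-i}$ be the context obtained from $x$ by freeing $x_i$. For every choice of candidates, the system with $f_i(x)=X(\own(x_{-i}))_i$ is simple, and its solution is $X(\varnothing)$.
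\end{mylemma}
\begin{proof}
If $c'\subsetneq c\subseteq X(c')$, then $c'$ is the parent of $c$. This has two consequences. The map $X$ is injective, and for every context $c$,
\begin{equation}\label{eq:owner}
\own(c)\text{ is the only active }c'\text{ with }c'\subseteq c\subseteq X(c').
\end{equation}
Apply (\ref{eq:owner}) to $x_{-i}$. It shows that $x$ satisfies equation $i$ if and only if $x=X(c')$ for an active $c'$ that leaves $x_i$ free. By injectivity, $x$ satisfies all equations of a nonempty set $Y$ if and only if $x=X(c')$ for an active $c'$ that leaves all of $Y$ free.

Now let $c$ assign exactly the variables outside $Y$. The solutions that extend $c$ are then the points $X(c')$ with $c'$ active and $c'\subseteq c\subseteq X(c')$. By (\ref{eq:owner}) there is exactly one. The empty context is active, which gives the last claim.
\end{proof}

\begin{mythm}\label{thm:finite}
Finite SSP, with the domain as part of the input, is PromiseUEOPL-complete. It remains so when every variable has at most three direct causes.
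\end{mythm}
\begin{proof}
We choose the payloads so that $X(\varnothing)$ encodes the answer to an SVL instance, while each $f_i$ can be computed in polynomial time. We then spread the circuit for $f_i$ along a cycle of new variables. For membership we enumerate subsystems in lexicographic order. See \ref{app:finite}.
\end{proof}

\section{Conclusions}
\noindent
The causal ordering of a structure is cheap to compute. We have studied the step that follows it, and found that the unique solvability assumed by Simon does not make that step easy. In summary:

\begin{itemize}
\item By Theorem~\ref{thm:lower} and Corollary~\ref{cor:blocks}, a fixed structure with a dense largest block of size $b$ takes $\Theta(L^b)$ queries on $L$-regular systems. Causal ordering followed by nested bisection attains this bound.
\item By Lemma~\ref{lem:mix}, a guarantee on all minors is worth no more than a guarantee on the leading ones, up to a polynomial loss in the number of bits. By Theorem~\ref{thm:real}, totally positive systems given by evaluators are PromiseUEOPL-hard to solve.
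\item By Theorem~\ref{thm:finite}, solving simple structural equations given by tables is PromiseUEOPL-complete, already with three direct causes per variable.
\end{itemize}

The real lower bounds use dense blocks and conditioning exponential in $L$. We have not determined the exponent for sparse regular blocks. The domain in Theorem~\ref{thm:finite} grows polynomially with the instance. So these results do not settle the complexity of unique sink orientations, nor that of linear complementarity problems with P-matrices.

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
\noindent
\emph{If the largest block has size $b$ and $L\ge\log(2n)$, then NBA solves SSP with at most $n(CbL)^b$ queries.}

\begin{proof}
We show by induction on $k$ that \textsc{Bisect}$(k,\eta)$ achieves $|f_1|,\dots,|f_k|\le\eta$. Hold all variables other than $x_1,\dots,x_k$ fixed. Let $g(t)$ be the value of $f_k$ when $x_k=t$ and the first $k-1$ equations are solved exactly for $x_1,\dots,x_{k-1}$. By the Schur complement formula, $g'$ is a ratio of consecutive leading principal minors. Thus $4^{-L}\le|g'|\le4^L$, and $g$ is strictly monotone.

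Let $\mu$ be the maximum in the definition of $R$. At $x_1=\dots=x_k=0$ the residual is at most $2^L+K\mu\le2K\mu$. By (\ref{eq:inverse}), the root of $g$ lies in $[-R,R]$.

After the recursive call, Proposition~\ref{prop:simon} gives $|f_k(x)-g(x_k)|\le K^2\cdot\eta/(4K^2)=\eta/4$. Hence every sign used by the loop is the sign of $g$, and the root stays in $[lo,hi]$. Once this interval has length at most $\eta/K$, its midpoint has $|g|\le\eta/2$ and the loop ends. This takes $O(\log(RK/\eta))$ passes.

The blocks already treated form a matched pair that mentions no other variables. By (\ref{eq:inverse}), their computed values are bounded by $K(2^L+1)\le2K^2$. The same inequality shows that the variables left by a call are within $K\eta$ of the exact solution of its subsystem. Along a chain of recursive calls, the bound on the fixed variables and the number $1/\eta$ grow by a factor of at most $4K^2$ per level. So every loop has $O(b\log K)=O(bL)$ passes, and a block costs at most $(CbL)^b$ queries.

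At the end $\|F(x)\|\le2^{-L}/K$, and (\ref{eq:inverse}) gives the required accuracy.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\noindent
\emph{If $L\ge256n^6$, an algorithm with fewer than $\lfloor L/(256n^4)\rfloor^n$ queries succeeds with probability less than $1/5$ on some totally positive $L$-regular system of $n$ equations.}

\begin{proof}
Put
\[
m=\lfloor L/(256n^4)\rfloor\ge n^2,\qquad \delta=2^{-8m},\qquad T=m^n,
\]
and for $1\le k\le n$ put $\rho_k=\delta^{3(n-k)}$ and $r_k=\delta\rho_k/(2n)$. Since $m\ge n^2$,
\begin{equation}\label{eq:params}
10nT\le\delta^{-2}\qquad\text{and}\qquad 2^{n+2}\delta\le2^{-4m}.
\end{equation}

Fix a smooth step function $s$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le s'\le2$. We take $s(u)=1/(1+e^{1/u-1/(1-u)})$ on $(0,1)$. Define
\[
\beta(u)=s(u+1)-s(u),\quad \chi(u)=1-s(u-1),\quad \sigma(u)=2s\big(\tfrac{u+1}2\big)-1 .
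\]
The function $\beta$ is supported on $[-1,1]$, and its integer translates form a partition of unity. The function $\chi$ is $1$ for $u\le1$ and $0$ for $u\ge2$. The function $\sigma$ is nondecreasing and equals the sign of $u$ for $|u|\ge1$.

\textbf{Constructing a random system}. Write $z_{>k}=(z_{k+1},\dots,z_n)$. The \emph{nodes} of level $k$ are the points of $\rho_k\Z^{n-k}$, so level $n$ has a single node. Give every node $c$ of every level $k$ an independent value $R_{k,c}$, uniform on $[0,1]$. Define
\[
t_k(z_{>k})=\sum_cR_{k,c}\prod_{j>k}\beta\Big(\frac{z_j-c_j}{\rho_k}\Big),
\qquad H_k(z)=z_k-t_k(z_{>k}).
\]
We use three properties of these functions.
\begin{itemize}
\item[(i)] We have $0\le t_k\le1$ and $|\partial t_k/\partial z_j|\le2/\rho_k$. So $H_k$ changes by at most $\delta$ when each of $z_k,\dots,z_n$ changes by at most $r_k$.
\item[(ii)] In a neighborhood of $z_{>k}$, the function $t_k$ depends only on the nodes within distance $\rho_k$ of $z_{>k}$.
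\item[(iii)] One of those nodes has weight at least $2^{-n}$ in $t_k(z_{>k})$. So for each fixed $z$, the probability that $|H_k(z)|\le2\delta$ is at most $2^{n+2}\delta\le2^{-4m}$.
\end{itemize}
Now define, for $k=1,\dots,n$,
\[
\gamma_k=\chi\Big(4^k\sum_{j<k}G_j^2\Big),\qquad G_k=z_k+2\gamma_k\,\sigma(H_k/\delta).
\]
Lemma~\ref{lem:gate} applies with $u=1+8/(\delta\rho_1)\le\delta^{-3n}$ and $a=8\cdot4^n$. For the latter bound, note that $|G_j|\le1$ wherever the derivative of $\chi$ is nonzero. Since $(1+a)^{n-1}\le\delta^{-1}$ and $\|G(0)\|\le2$, the map $G$ is $M$-nested for $M=\delta^{-4n}$.

We have $8n^3\log M=256n^4m\le L$. So Lemma~\ref{lem:mix} turns $G$ into a totally positive $L$-regular system $F$. The matrix $Q$ is not random, and one query to $F$ can be answered by one query to $G$.

\textbf{Open points}. For $1\le k\le n+1$, call $z$ \emph{$k$-open} if $4^k\sum_{j<k}G_j(z)^2\le2$. Every point is $1$-open. If $z$ is not $k$-open, where $k\le n$, then $G_k=z_k$ in a neighborhood of $z$. Moreover,
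\begin{equation}\label{eq:open}
z\text{ is }(k+1)\text{-open}\ \Longrightarrow\ z\text{ is }k\text{-open and }|H_k(z)|<\delta .
\end{equation}
Indeed, the hypothesis gives $4^k\sum_{j\le k}G_j^2\le1/2$, so $\gamma_k=1$ and $|G_k|<1$. If $H_k\ge\delta$, then $z_k\ge0$ and $G_k\ge2$. If $H_k\le-\delta$, then $z_k\le1$ and $G_k\le-1$. Both cases are excluded.

If $x$ is a correct answer for $F$, then $z=Q^Tx$ has $\|G(z)\|\le nM^{-6}$ by Lemma~\ref{lem:mix}, so $z$ is $(n+1)$-open. Count the output as one more query and fix the coins of the algorithm. It then suffices to prove that a deterministic algorithm with at most $T$ queries to $G$ queries an $(n+1)$-open point with probability less than $1/5$. We may assume that the algorithm is defined, and stops within $T$ queries, on every sequence of answers.

\textbf{Anchors}. Nearby queries give redundant information, so we single out a few at each level. Every query is an \emph{anchor of level $1$}. Suppose that the anchors of level $k\le n$ are defined, and let $z$ be one of them.
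\begin{itemize}
\item Its \emph{outcome} is $+$ if $H_k(z)>2\delta$, is $-$ if $H_k(z)<-2\delta$, and is $0$ otherwise.
\item Its \emph{window} is the set of nodes of level $k$ within distance $2\rho_k$ of $z_{>k}$.
\item It is an \emph{anchor of level $k+1$} if its outcome is $0$ and its window is disjoint from the windows of all earlier anchors of level $k$ with outcome $0$.
\end{itemize}
Which queries are $k$-open, and which are anchors of level $k$, depends only on the sequence of queries and on $t_1,\dots,t_{k-1}$.

\emph{Claim 1. In any sequence of at most $T$ queries and for $k\le n$, every $k$-open query is within $r_k$, in each of the coordinates $k,\dots,n$, of an anchor of level $k$ that occurs no later. If some query is $(n+1)$-open, then there is an anchor of level $n+1$.}

The case $k=1$ is trivial. Let $z$ be $(k+1)$-open. By (\ref{eq:open}) and induction, it is within $r_k$ of an anchor $z'$ of level $k$. By (\ref{eq:open}) and (i), the outcome of $z'$ is $0$.

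If $z'$ is not an anchor of level $k+1$, its window meets that of an earlier anchor with outcome $0$. That anchor is within $4\rho_k$ of $z'$ in the coordinates above $k$. Repeating this step at most $T$ times, we reach an anchor of level $k+1$. For $k<n$, its distance from $z$ in those coordinates is at most
\[
r_k+4T\rho_k\le5T\delta^3\rho_{k+1}\le r_{k+1},
\]
by (\ref{eq:params}). This proves Claim 1.

\textbf{Counting the anchors}. Let $m_k=m^{n-k+1}$, so that $m_1=T$ and $m_{n+1}=1$. Let $E_k$ be the event that at least $m_{k+1}$ of the first $m_k$ anchors of level $k$ are anchors of level $k+1$. If level $k$ has fewer than $m_k$ anchors, we count among all of them.

\emph{Claim 2. For $1\le k\le n$, $\Pr[E_k]\le(3/16)^{m_k}$.}

Fix all node values outside level $k$. For a word $\omega\in\{-,0,+\}^{m_k}$ we define a simulation of the algorithm that takes $\omega$ as a guess of the outcomes at level $k$.

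When a query is an anchor of level $k$, the simulation marks it with the next letter of $\omega$, or stops if no letter is left. If the letter is $0$, it reads the node values in the window of that anchor. It reads no other values of level $k$.

To answer a query $z$, the simulation computes $G_1,\dots,G_{k-1}$ near $z$ from the fixed values. If $z$ is not $k$-open, it uses $G_k=z_k$. Otherwise it takes the earliest anchor provided by Claim 1.
\begin{itemize}
\item If this anchor is marked $+$ or $-$, it replaces $\sigma(H_k/\delta)$ by the constant $1$ or $-1$, respectively.
\item If this anchor is marked $0$, it computes $t_k$ near $z$ from the window. This is possible by (ii), since $r_k\le\rho_k$.
\end{itemize}
Finally it computes $G_{k+1},\dots,G_n$ near $z$ from their definitions.

Suppose that the marks are the true outcomes. By (i), a mark $+$ or $-$ then implies $H_k(z)>\delta$ or $H_k(z)<-\delta$. So the simulated map equals $G$ in a neighborhood of each query, and the simulation follows the true run until it stops.

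Call an anchor marked $0$ \emph{fresh} if no node of its window has been read before. The position of a fresh anchor is determined by $\omega$ and the values read earlier. Conditionally on those values, the nodes of its window are still independent and uniform. By (iii), its true outcome is $0$ with conditional probability at most $2^{-4m}$, and that outcome is known once the window is read. Hence, with probability at most $2^{-4m\,m_{k+1}}=16^{-m_k}$, the simulation has at least $m_{k+1}$ fresh anchors and the first $m_{k+1}$ of them all have true outcome $0$.

If $E_k$ occurs, then this happens for the word $\omega$ that lists the true outcomes, padded if necessary. A union bound over the $3^{m_k}$ words proves Claim 2.

\textbf{Conclusion}. Level $1$ has at most $m_1$ anchors. If no $E_k$ occurs, then by induction each level $k\ge2$ has fewer than $m_k$ anchors. In particular level $n+1$ has none, and by Claim 1 no query is $(n+1)$-open. So the success probability is at most
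\[
\sum_{k=1}^n(3/16)^{m_k}\le n\,(3/16)^{n^2}<\tfrac15 .
\]
This bound holds for every setting of the coins. Averaging over them, some fixed system in the family has success probability less than $1/5$.
\end{proof}

\section{Proof of Corollary~\ref{cor:blocks}}\label{app:blocks}
\noindent
\emph{Over a fixed complete structure with a dense block of size $b$, SSP requires $\Omega(L^b)$ randomized queries.}

\begin{proof}
Constants here may depend on $\mathcal S$. Place a totally positive $L_0$-regular system of $b$ equations in the dense block. Let every other equation $f$ say that the variable $\varphi(f)$ is zero. Call the resulting map $F^0$ and its zero $x^0$.

Call an appearance of a variable in an equation \emph{basic} if it lies inside the dense block or has the form $(f,\varphi(f))$. A minor of $DF^0$ has absolute value in $[2^{-L_0},2^{L_0}]$ if its rows and columns can be matched by basic appearances. Otherwise it vanishes identically.

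Number the other appearances $e=0,\dots,h-1$. For the $e$-th one, say of $x$ in $f$, add the term $\varepsilon^{2^e}x$ to $f$, where $\varepsilon=2^{-CL_0}$. Call the new map $F$. Each minor of $DF$ is a sum over sets $A$ of these appearances, in which the term of $A$ is $\varepsilon^{\sum_{e\in A}2^e}$ times either zero or a signed minor of $DF^0$. Distinct sets give distinct powers of $\varepsilon$.

For a matched pair, take a witnessing bijection and let $A$ be its set of non-basic appearances. The term of this $A$ is nonzero. For large $C$, the nonzero term of lowest degree is at least twice the sum of the others in absolute value. So the minor has absolute value between $\varepsilon^{2^h}2^{-L_0-1}$ and $2^{L_0+1}$. Thus $F$ is $L$-regular over $\mathcal S$ whenever $L\ge C'L_0$, for a constant $C'\ge2$.

Let $x^*$ be the zero of $F$, and let $K_0=n4^{L_0}$. The inverse of $F^0$ is $K_0$-Lipschitz, so $\|x^0\|\le K_02^{L_0}$ and
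\[
\|x^*-x^0\|\le K_0\|F^0(x^*)\|\le K_0\,n\varepsilon\,\big(\|x^0\|+\|x^*-x^0\|\big).
\]
For large $C$ this gives $\|x^*-x^0\|\le2^{-L_0-1}$. An answer to SSP for $F$ therefore answers SSP for the system in the block, and each query to $F$ costs one query to that system. Apply Theorem~\ref{thm:lower} with $L_0=\lfloor L/C'\rfloor$.
\end{proof}

\section{Proof of Theorem~\ref{thm:real}}\label{app:real}
\noindent
\emph{SSP for totally positive systems given by evaluators is PromiseUEOPL-hard.}

\begin{proof}
Take an SVL instance, and let $s$ and $\chi$ be as in \ref{app:lower}. Put $\psi(e)=1-s(8e-2)+s(8e-5)$. This function equals $1$ outside $(\frac14,\frac34)$ and $0$ on $[\frac38,\frac58]$.

\textbf{Constructing the map}. We use $n=kd$ variables, grouped into registers $w_1,\dots,w_k\in\R^d$ in this order. Start from $a_k=0$ and $\theta_k=1$. For $j=k,\dots,1$ define
\begin{align*}
b_j&=a_j+2^{j-1}, & e_j&=\|w_j-v_{b_j}\|_2^2, \\
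\tau_j&=s(2\theta_j-1)\,v_{b_j}, & \theta_{j-1}&=s(2\theta_j)\,\psi(e_j),
\end{align*}
and let $a_{j-1}=b_j$ if $e_j<\frac12$ and $a_{j-1}=a_j$ otherwise. All indices are less than $2^k$.

Informally, register $j$ is asked to hold the checkpoint $v_{b_j}$. If it does, the lower registers continue from that checkpoint. If it does not, they compute the checkpoint. The factor $\theta_{j-1}$ turns them off while their task changes.

We check by downward induction that $\theta_j$ is smooth, and that around each point either $a_j$ is constant or $\theta_j$ vanishes identically. If $\theta_j$ vanishes locally, so does $\theta_{j-1}$. If $a_j$ is locally constant, then $e_j$ and $\theta_{j-1}$ are locally smooth. In that case $a_{j-1}$ is locally constant unless $e_j=\frac12$, and then $\theta_{j-1}$ vanishes locally.

It follows that $\tau_j$ is a smooth function of $w_{j+1},\dots,w_k$. Its first partial derivatives are bounded by $2^{O(k)}$. Define
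\[
\gamma_j=\chi\Big(4^j\sum_{i<j}\|G_i\|_2^2\Big),\qquad G_j=w_j-\gamma_j\tau_j\in\R^d .
\]
Lemma~\ref{lem:gate} applies to the $n$ scalar components, with $u$ and $a$ bounded by $2^{O(k)}$. So $G$ is $M$-nested for some $M=2^{O(n^2)}$.

At the zero of $G$ we have $\gamma_j=1$ and $w_j=\tau_j$ for all $j$. Downward induction gives $\theta_j=1$ and $w_j=v_{b_j}$. In particular $w_1=v_{2^k-1}$.

\textbf{Evaluating the map}. Let $w$ be rational. For $j=k,\dots,1$, apply $\Ver(\cdot,b_j)$ to the sign vector of $w_j$, counting zero as positive. If it accepts, we know $v_{b_j}$ and $e_j$ exactly. If it rejects, then $e_j\ge1$, so $\psi(e_j)=1$ and $a_{j-1}=a_j$.

In this way we compute all $a_j$ and $b_j$ exactly, and all $\theta_j$ to any desired accuracy. We also know $v_{a_0}$, which is either $v_0$ or a verified sign vector. Hence we know $v_{a_0+1}=\Succ(v_{a_0})$.

We claim that $v_{b_j}$ is known whenever $\gamma_j\tau_j\ne0$. Suppose that $\gamma_j\tau_j\ne0$ and that $\Ver$ rejected at register $j$. Then $\theta_j>\frac12$ and $e_j\ge1$, so $\theta_{j-1}=1$ and $a_{j-1}=a_j$. Since $\gamma_j\neq0$, every $i<j$ has $\gamma_i=1$ and $\|w_i-\tau_i\|_2^2\le\frac18$. For $i=j-1,\dots,1$ in turn, we obtain
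\[
\tau_i=v_{b_i},\qquad e_i\le\tfrac18,\qquad \theta_{i-1}=1,\qquad a_{i-1}=a_i+2^{i-1}.
\]
Therefore $a_0+1=a_j+2^{j-1}=b_j$, which proves the claim.

So replacing every unknown $v_{b_j}$ in $\tau_j$ by the zero vector does not change $G(w)$. What remains is a polynomial number of additions, multiplications and evaluations of $s$, on numbers with polynomially many bits before the point. Each of them loses polynomially many bits of accuracy. This gives an evaluator for $G$.

\textbf{Correspondence}. Lemma~\ref{lem:mix} yields an evaluator for a totally positive $L$-regular system, with $L=O(n^5)$. If $x$ answers SSP for it, the signs of the first $d$ coordinates of $Q^Tx$ form $v_{2^k-1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
\noindent
\emph{Finite SSP is PromiseUEOPL-complete, even with at most three direct causes per variable.}

\begin{proof}
We give reductions to and from SVL.

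\textbf{Membership}. Take a simple system of $N$ equations over a domain of size $q\ge2$. Form the $q$-ary tree whose nodes at height $j$ are the assignments to $x_{j+1},\dots,x_N$. Label such a node with its unique extension that satisfies the first $j$ equations. A proposed label can be checked in polynomial time. A leaf is its own label, and the label of a node at height $j\ge1$ is the only label of a child that satisfies equation $j$.

Let $v_i$ consist of $i$ and the labels of the roots of the maximal subtrees whose leaves all lie among the first $\min(i,q^N)$ leaves, in a fixed padded format. There are at most $Nq$ such subtrees, and $i$ determines them. So $v_i$ can be verified. To obtain $v_{i+1}$, add the next leaf, if there is one, and repeatedly replace $q$ sibling labels by the label of the node above them. For $i\ge q^N$, the string $v_i$ contains the solution. This is a reduction to SVL.

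\textbf{A completion rule}. For hardness, take an SVL instance and assume $m=kd\ge2$. Read a string $y\in\{\pm1\}^m$ as registers $w_k,\dots,w_1$, from left to right. Put $a_k=0$ and $b_j=a_j+2^{j-1}$. Let $a_{j-1}=b_j$ if $w_j=v_{b_j}$, and $a_{j-1}=a_j$ otherwise. These indices can be computed using $\Ver$, and $b_j$ depends only on the registers to the left of $w_j$.

For a string $u$ of length at most $m$, define $r(u)\in\{\pm1\}^m$ by extending $u$ from left to right, filling each missing position of $w_j$ with the corresponding position of $v_{b_j}$. This rule has three properties.
\begin{itemize}
\item[(a)] If $u'$ extends $u$ and is a prefix of $r(u)$, then $r(u')=r(u)$.
\item[(b)] The completion of the empty string has $w_1=v_{2^k-1}$.
\item[(c)] Given $u$ and $y$, we can test in polynomial time whether $y=r(u)$.
\end{itemize}
Properties (a) and (b) are immediate. For (c), check that $y$ extends $u$, which suffices if $u$ has length $m$. Otherwise let $w_j$ contain the first missing position. Check with $\Ver$ that $w_i=v_{b_i}$ for all $i<j$, and reject if this fails. If also $w_j=v_{b_j}$, accept. If not, then $a_0+1=b_j$, and $v_{a_0}$ is either $v_0$ or a verified register. So we can compute $v_{b_j}$ and compare the positions that were missing.

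\textbf{Choosing the payloads}. We use $N=m^2$ variables and a prime $p$ with $N<p\le2N$. A payload consists of a \emph{bit} in $\{\pm1\}$ and a \emph{share} in $\mathbb F_p$. The domain has size $q=2pN^2$.

We attach to each context $c$ a string $\pi(c)$ of length $h(c)=\lceil|c|/m\rceil\le m$. If $c$ has no parent, $\pi(c)$ consists of ones. Otherwise let $c'$ be its parent, and let $A$ be the set of variables assigned by $c$ but not by $c'$.
\begin{itemize}
\item If $|A|<m$, then $h(c)\le h(c')+1$. Let $\pi(c)$ be $\pi(c')$, followed by the bit of the first variable of $A$ in case $h(c)>h(c')$.
\item If $|A|\ge m$, take the first $m$ variables $x_i$ of $A$. Interpolate the polynomial of degree less than $m$ whose value at each such $i$ is the share of $x_i$. Let $\pi(c)$ list its first $h(c)$ coefficients, reading any coefficient other than $-1$ as $1$.
\end{itemize}
The string $\pi(c)$ can be computed in polynomial time. Put $y(c)=r(\pi(c))$. In the candidate $X(c)$, give each free variable $x_i$ the bit $y(c)_{h(c)+1}$, or the bit $1$ if $h(c)=m$, and the share
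\[
\sum_{t=1}^m y(c)_t\,i^{\,t-1}\ \in\mathbb F_p .
\]
By Lemma~\ref{lem:tags} these candidates define a simple system with solution $X(\varnothing)$. Interpolating the shares of that solution gives $y(\varnothing)$, and by (b) the answer to SVL.

\textbf{Evaluating the equations}. Suppose that $c'$ is the parent of a context $c$ and that $c\subseteq X(c')$. In both cases above, $\pi(c)$ is then the prefix of $y(c')$ of length $h(c)\ge h(c')$. By (a),
\begin{equation}\label{eq:same}
y(c)=y(c').
\end{equation}
Hence, if we know $y(c)$, we can decide whether $c\subseteq X(c')$. We first test by (c) whether $y(c)=r(\pi(c'))$. If not, the answer is no, by (\ref{eq:same}). If so, we know $y(c')$, so we compute $X(c')$ and compare it with $c$.

To evaluate $f_i$, start from $c_0=x_{-i}$. Here $h(c_0)=m$, so $y(c_0)=\pi(c_0)$ is known. Follow the parents $c_1,c_2,\dots$ as long as they exist and satisfy $c_t\subseteq X(c_{t+1})$. This takes fewer than $N$ steps. By Def.~\ref{def:active}, the last context reached is active, and activity alternates along the chain. So we know whether $\own(c_0)$ is $c_0$ or $c_1$, and we know its candidate. Thus $f_i$ can be computed in polynomial time.

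\textbf{Making the system sparse}. Identify the domain with $\Z_q$. For each $i$, take a Boolean circuit of polynomial size and fan-in two that reads the bits of $x$ and outputs $1$ exactly when $x_i\ne f_i(x)$. Number its gates $1,\dots,t_i$ in topological order. We may assume that the last gate is the output and reads only other gates.

The new system has variables $u_{i,0},\dots,u_{i,t_i}$ over $\Z_q\times\{0,1\}$. Write $u_{i,j}=(\xi_{i,j},\zeta_{i,j})$, and let $x_i$ now stand for $\xi_{i,t_i}$. The equations are
\[
u_{i,0}=(\xi_{i,t_i}+\zeta_{i,t_i},\,0),\qquad
u_{i,j}=(\xi_{i,j-1},\ \text{value of gate }j)\quad(j\ge1).
\]
Gate $j$ takes its inputs from earlier components $\zeta_{i,j'}$ or from the bits of $x$. Every variable has at most three direct causes and is not among them. The tables have polynomial size.

To see that this system is simple, fix any set of its variables at any values and drop their equations. Call $i$ \emph{pinned} if some $u_{i,j}$ is fixed.
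\begin{itemize}
\item If $i$ is pinned, the remaining equations force $x_i=\xi_{i,j}$ for the largest $j$ such that $u_{i,j}$ is fixed. This value is a constant.
\item If $i$ is not pinned, all $\xi_{i,j}$ equal $x_i$ and the gates are evaluated correctly. The equation for $u_{i,0}$ then forces $\zeta_{i,t_i}=0$, that is, $x_i=f_i(x)$.
\end{itemize}
The old system is simple, so exactly one $x$ meets these conditions. Given this $x$, the free components are determined in the following order: first the $\zeta_{i,j}$ by increasing $j$, and then the $\xi_{i,j}$ by increasing $j$, using $x_i$ for $\xi_{i,t_i}$ in the equation for $u_{i,0}$. In both cases above, the resulting $\xi_{i,t_i}$ equals $x_i$. So there is exactly one solution.

The new system is therefore simple. When nothing is fixed, its solution contains $X(\varnothing)$, and hence the answer to SVL.
\end{proof}

\end{document}
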